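# Subgame-Perfect Equilibria of Nash-Stackelberg-Nash Games under Decision-Dependent Uncertainties: Existence Conditions without Public Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which several leaders move first, nature then picks a Pareto-worst scenario from a decision-dependent set, and several followers respond. We seek an exact subgame-perfect equilibrium in which the leaders may mix independently, while nature and the followers act deterministically. Payoffs and the compact uncertainty sets vary continuously. Each leader has a fixed compact strategy set without isolated points. First, we prove that an equilibrium exists whenever the followers' reaction map is continuous with non-empty compact values. No convexity is assumed. Second, we allow discontinuous reaction maps. For semialgebraic constraints, full-dimensional leader sets and concave followers with continuous convex constraints, an equilibrium exists for all polynomial payoffs outside a proper algebraic set, once the degree bound exceeds an explicit threshold. Both results follow from a theorem on endogenous sharing rules with nonconvex values. Examples show that the exceptional set can be non-empty.

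## 1. Introduction

### 1.1 Background

In a Nash-Stackelberg-Nash (N-S-N) game, competing leaders anticipate the equilibrium of competing followers. Zhang et al. [1] placed decision-dependent uncertainties (DDUs) between the two levels. The leaders' decisions determine a set of scenarios, no distribution on that set is known, and a virtual player selects a scenario that is Pareto-worst for the leaders. Their aim was to describe leaders who act in order to control the uncertainty.

The existence theorem of [1] leaves three difficulties open. A deviating leader holds the scenario fixed, and so ignores her effect on the uncertainty set. The leaders may expect different responses from the same followers. Finally, the followers' reaction map must have a convex graph, which for a unique response means that it is affine.

Subgame perfection resolves the first two difficulties, but it makes existence harder. The worst scenario and the followers' equilibrium can both jump when the leaders' decisions change. The leaders then face a discontinuous game, which may have no equilibrium even in mixed strategies.

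### 1.2 Literature Review

Two lines of work bear on this problem.

· ***Multi-leader games.*** Pang and Fukushima [2] showed that pure equilibria can fail to exist in very simple games. Kulkarni and Shanbhag [3, 4] obtained existence from potential structures and shared constraints. Leader-specific anticipations remain in use in recent work [5]. The Pareto treatment of an adversarial nature goes back to Zhukovskiy and coauthors; see [6] and the review in [1].

· ***Continuous dynamic games.*** Simon and Zame [7] proved that a bounded upper semicontinuous payoff map with non-empty compact *convex* values has a selection admitting a mixed equilibrium. Convexifying the followers' equilibrium payoffs generally requires a public lottery. Harris, Reny and Robson [8] proved existence with such a lottery, and gave a two-stage game with no equilibrium without it. Later theorems use atomless chance moves [9, 10] or noisy observation of actions [11]. These devices need an exogenous probability distribution, which complete ignorance does not provide.

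Several ideas used below have earlier sources. Mas-Colell and Nachbar [12] used generic finiteness of equilibria to construct continuous *random* selections. Replacing a public lottery by two players' private randomizations is the jointly controlled lottery of Aumann, Maschler and Stearns [13]. Our purification lemma is a weighted variant of a theorem on prescribed marginals [14], proved by the extreme-point method of [15]. The new difficulty is that the leaders have no costless messages. Their randomization must take place in payoff-relevant decisions and must be exactly optimal.

### 1.3 Contribution and Organization

Throughout, payoffs and uncertainty sets are continuous. The leaders mix independently over compact sets without isolated points and share no constraints. Nature and the followers do not randomize.

(i) We prove existence for every continuous reaction map with non-empty compact values, without any convexity (Theorem 1(a)). The Pareto axiom of [1] is what makes this possible: two Pareto-worst payoff vectors cannot differ for only one leader.

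(ii) We prove existence when the reaction map merely contains a lower semicontinuous branch and a nondegeneracy condition holds (Theorem 1(b)). We verify both conditions for generic polynomial games of sufficiently high degree with concave followers (Theorem 2). We know of no such result even without uncertainty.

(iii) We prove a sharing-rule theorem for lower semicontinuous maps with nonconvex values (Theorem 3). Convexity is replaced by the requirement that the choice of outcome almost never matters to exactly one player.

Section 2 collects the tools, and Section 3 defines the game. Section 4 states and proves the theorems. Section 5 gives examples, and Section 6 concludes. The technical lemmas are proved in the Appendix.

## 2. Notations and Preliminaries

### 2.1 Notations

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $X=\prod_iX_i$. The subscript $-i$ omits coordinate $i$. The set of Borel probability measures on $T$, with the weak topology, is $P(T)$. A profile $(\mu_i)$ is identified with its product measure $\mu$. We write lsc and usc for lower and upper semicontinuous. A set-valued map is continuous if it is both.

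For compact $A\subset\mathbb R^n$, let $\operatorname{Min}A$ be the set of its minimal points in the coordinatewise order. Every point of $A$ lies weakly above a point of $\operatorname{Min}A$. Distinct points of $\operatorname{Min}A$ differ in at least two coordinates.

### 2.2 Key Lemmas

**Lemma 1** (Michael [16, Lemma 5.2], [17]). Let $T$ be a metric space, and let $\mathcal F:T\rightrightarrows E$ be lsc with non-empty closed values.

(i) If $E$ is a separable Banach space and the values are convex, there is a sequence of continuous selections whose values at each $t$ are dense in $\mathcal F(t)$.

(ii) If $E$ is a complete metric space, $\mathcal F$ contains a usc map with non-empty compact values.

**Lemma 2** (Borel selections [18, Ch. 18]). Let $\mathcal F$ map a metric space to non-empty closed subsets of a Polish space. If $\mathcal F$ is lsc or usc, there is a sequence of Borel selections whose values at each $t$ are dense in $\mathcal F(t)$.

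**Lemma 3** (Kakutani-Fan-Glicksberg [18, Cor. 17.55]). A set-valued self-map of a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point if it has a closed graph and non-empty convex values.

**Lemma 4** (Semialgebraic sets [19]).

(i) First-order formulas in semialgebraic data define semialgebraic sets. The finite members of a semialgebraic family have bounded cardinality.

(ii) Let $g:A\to B$ be a semialgebraic surjection. If all fibers have dimension at most (at least) $k$, then $\dim A$ is at most (at least) $\dim B+k$.

(iii) For semialgebraic $A\subset\mathbb R^k$, the following are equivalent: $\dim A<k$; $A$ is Lebesgue null; $A$ is nowhere dense; a nonzero polynomial vanishes on $A$.

(iv) A semialgebraic map on $\mathbb R^k$ is $C^1$ outside a closed semialgebraic set of dimension less than $k$.

## 3. N-S-N Game under DDUs and Its Subgame-Perfect Equilibrium

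### 3.1 Game Model

**Definition 1.** The game $\Theta=\{N,X_i,Y,W,\mathcal W,f_i,\mathcal G\}$ has the following elements.

· **Leaders.** They simultaneously choose $x_i\in X_i$. Leader $i$ maximizes the expectation of $f_i(x,y,w)$, and $f=(f_1,\dots,f_n)$.

· **Uncertainties.** Nature observes $x$ and chooses $w\in\mathcal W(x)\subseteq W$.

· **Followers.** They observe $(x,w)$ and choose a point $y$ of their equilibrium set $\mathcal G(x,w)\subseteq Y$.

This is the model of [1] without shared constraints among the leaders. An *outcome* is a point $z=(y,w)$ of $Z=Y\times W$. The outcomes that are possible after $x$ form the set
$$\mathcal J(x)=\{(y,w):w\in\mathcal W(x),\ y\in\mathcal G(x,w)\}.$$

### 3.2 Equilibrium

**Condition 1.** Consider strategies $\mu_i\in P(X_i)$ and Borel maps $\omega:X\to W$ and $\gamma:\operatorname{graph}\mathcal W\to Y$. Put $F(x)=f(x,\gamma(x,\omega(x)),\omega(x))$.

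(a) $\gamma(x,w)\in\mathcal G(x,w)$ for all $x\in X$ and $w\in\mathcal W(x)$.

(b) $\omega(x)\in\mathcal W(x)$ for all $x\in X$.

(c) $\int F_i\,d\mu\ge\int F_i(x_i,\cdot)\,d\mu_{-i}$ for all $i\in N$ and $x_i\in X_i$.

(d) $F(x)-f(x,\gamma(x,w),w)\notin\mathbb R^n_+\setminus\{0\}$ for all $x\in X$ and $w\in\mathcal W(x)$.

**Definition 2.** A triple $(\mu,\omega,\gamma)$ satisfying Condition 1 is a *subgame-perfect equilibrium* (SPE) of $\Theta$.

**Remark 1** (Rationality of the equilibrium). All players anticipate the same policy $\gamma$. A deviating leader accounts for the change in the scenario through $\omega$. Condition (d) imposes the strong form of the Pareto axiom after every $x$, on or off the equilibrium path. If $W$ is a singleton, we recover the usual SPE with pure follower strategies.

## 4. Existence of the Equilibrium

### 4.1 Main Results

**Assumption 1.** The sets $X_i,Y,W$ are non-empty compact subsets of Euclidean spaces, and no $X_i$ has an isolated point. The function $f$ is continuous. The map $\mathcal W$ is continuous with non-empty compact values.

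Each such $X_i$ carries an atomless probability measure with full support. We fix one and call it $\lambda_i$.

**Assumption 2.** The map $\mathcal G$ is continuous with non-empty compact values.

**Assumption 3.** (a) There is an lsc map $\mathcal G^\circ:X\times W\rightrightarrows Y$ with non-empty compact values such that the closure of its graph lies in $\operatorname{graph}\mathcal G$. Define $\mathcal J^\circ$ like $\mathcal J$, with $\mathcal G^\circ$ in place of $\mathcal G$.

(b) For every $i$, every $x_{-i}$ and $\lambda_i$-almost every $x_i$, the function $f_i(x,\cdot)$ takes at most one value on
$$\bigcap_{j\ne i}\ \operatorname*{arg\,min}_{z\in\operatorname{cl}\mathcal J^\circ(x)}f_j(x,z).$$

The requirement in (b) holds at $x$ if, for example, some leader other than $i$ has a unique worst outcome.

**Theorem 1.** Let Assumption 1 hold.

(a) Under Assumption 2, $\Theta$ has an SPE. It can be chosen so that $F(x)\in\operatorname{Min}f(x,\mathcal J(x))$ for every $x$.

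(b) Under Assumption 3, $\Theta$ has an SPE.

The next result makes no continuity assumption on $\mathcal G$. It starts from the problems of the followers $j=1,\dots,m$.

**Assumption 4.** (a) Assumption 1 holds with payoffs $f_i^0$, and all its data are semialgebraic. Each $X_i\subset\mathbb R^{d_i}$ is the closure of its interior.

(b) Follower $j$ chooses $y_j$ subject to $(y_j,y_{-j})\in\mathcal Y(x,w)$. The map $\mathcal Y:X\times W\rightrightarrows Y$ is continuous and semialgebraic, with non-empty compact convex values.

(c) The followers' payoffs $\phi_j^0(x,y,w)$ are semialgebraic and $C^1$ on the ambient space.

Let $d$ be the number of coordinates of $(x,w)$. Let $\mathcal P_D$ be the space of polynomials in $(x,y,w)$ of degree at most $D$. For $(\theta,\vartheta)\in\mathcal P_D^n\times\mathcal P_D^m$, the game $\Theta(\theta,\vartheta)$ has payoffs
$$f_i=f_i^0+\theta_i,\qquad \phi_j=\phi_j^0+\vartheta_j .$$
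Its reaction map $\mathcal G$ gives the followers' generalized Nash equilibria.

**Theorem 2.** Let Assumption 4 hold and let $D\ge2d+1$. There is a nonzero polynomial $\Delta$ on $\mathcal P_D^n\times\mathcal P_D^m$ with the following property. If $\Delta(\theta,\vartheta)\ne0$ and each $\phi_j$ is concave in $y_j$ on follower $j$'s feasible sets, then $\Theta(\theta,\vartheta)$ has an SPE.

Take $f^0=0$ and $\phi^0=0$. The polynomial games with concave followers form a convex set whose interior contains the games with $\phi_j=-|y_j|^2$. Theorem 2 gives an SPE on an open dense subset of this set, of full Lebesgue measure. It requires neither uniqueness of the followers' equilibrium nor a continuous selection.

Both theorems rest on the following result.

**Theorem 3.** Let $X_i$ and $\lambda_i$ be as above. Let $\Gamma$ be a Polish space, $\pi:\Gamma\to X$ a continuous open surjection, and $u:\Gamma\to\mathbb R^n$ bounded and continuous. Say that player $i$ has a *stake* at $x$ if $u_i$ is not constant on $\Gamma_x=\pi^{-1}(x)$. Let $E_i$ be the set of points at which $i$ has a stake and no other player does. Suppose that
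$$\lambda_i\{x_i:(x_i,x_{-i})\in E_i\}=0\quad\text{for all }i\text{ and }x_{-i}.\tag{1}$$
Then there is a Borel map $\sigma$ with $\sigma(x)\in\Gamma_x$ for all $x$, such that the game with payoffs $u\circ\sigma$ has a mixed Nash equilibrium.

For example, $\Gamma$ may be the graph of a bounded lsc payoff map with non-empty closed values.

### 4.2 Proof of Theorem 3

We begin with a continuous lottery over outcomes. We then tilt it so that a player with a stake is exactly compensated for spreading her action over a small neighborhood. By (1), wherever the lottery matters, two players almost surely use actions that are not atoms of their strategies. Their actions can then replace the lottery.

**Lemma 5** (Spreading). Let $\bar u_i,C_{ij}:X\to\mathbb R$ be continuous, with $C_{ii}\ge0$. There are $\mu_i\in P(X_i)$, Borel functions $\tau_i:X_i\to[0,1]$ and numbers $v_i$ such that the functions
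$$q_i(x)=\bar u_i(x)+\sum_j\tau_j(x_j)C_{ij}(x),\qquad b_i(x_i)=\int C_{ii}(x_i,\cdot)\,d\mu_{-i}$$
have the following properties.

(a) $\int q_i(x_i,\cdot)\,d\mu_{-i}\le v_i$ for every $x_i$, with equality $\mu_i$-almost everywhere.

(b) The restriction of $\mu_i$ to $\{b_i>0\}$ is absolutely continuous with respect to $\lambda_i$.

**Lemma 6** (Purification). Let $\mu$ be a product probability on $X$, and fix two players. Let $A\subseteq X$ be a Borel set on which neither player's action is an atom of her strategy. Let $g^1,\dots,g^\ell:A\to\mathbb R^n$ be bounded and Borel, and let $q(x)\in\operatorname{conv}\{g^1(x),\dots,g^\ell(x)\}$ be Borel. Then there is a Borel map $k:A\to\{1,\dots,\ell\}$ such that, for every $i$,
$$\int 1_A(x)\bigl(g_i^{k(x)}(x)-q_i(x)\bigr)\,d\mu_{-i}=0\quad\text{for }\mu_i\text{-almost every }x_i .$$

*Proof of Theorem 3.* Rescale so that $u$ takes values in $[0,1]^n$. Since $\pi$ is open, $x\mapsto\Gamma_x$ is lsc.

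*Step 1: a continuous lottery.* Fix a complete metric on $\Gamma$. The dual bounded-Lipschitz norm makes $P(\Gamma)$ a closed convex subset of a separable Banach space and induces its weak topology [20, Ch. 11]. The map $x\mapsto P(\Gamma_x)$ has closed convex values. It is lsc, because finitely supported measures are dense and their support points can be approximated in nearby fibers.

Take the selections $\kappa^k$ of Lemma 1(i), and put $\kappa_x=\sum_{k\ge1}2^{-k}\kappa^k_x$. Then $\kappa$ is continuous, and $\kappa_x$ has support $\Gamma_x$. Define the continuous functions
$$\bar u_i(x)=\int u_i\,d\kappa_x,\qquad C_{ij}(x)=\frac1{2n}\operatorname{Cov}_{\kappa_x}(u_i,u_j).$$
Player $i$ has a stake at $x$ exactly when $C_{ii}(x)>0$. Apply Lemma 5 to these functions.

*Step 2: feasibility of $q$.* The vector $q(x)$ is the mean of $u$ under the probability measure with $\kappa_x$-density
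$$1+\frac1{2n}\sum_j\tau_j(x_j)\bigl(u_j-\bar u_j(x)\bigr)\ \ge\ \frac12 .$$
This measure has support $\Gamma_x$. Hence $q(x)$ lies in the relative interior of the closed convex hull of $u(\Gamma_x)$.

Let $\sigma^1,\sigma^2,\dots$ be dense Borel selections of $\Gamma_x$, as in Lemma 2. A convex subset of $\mathbb R^n$ contains the relative interior of its closure. Therefore
$$q(x)\in\operatorname{conv}\{u(\sigma^1(x)),\dots,u(\sigma^{\ell}(x))\}\tag{2}$$
for some finite $\ell$. The least such $\ell=\ell(x)$ is a Borel function.

*Step 3: two non-atoms.* Let $A$ be the set of $x$ with at least two coordinates that are not atoms of the corresponding strategies. We claim that, at $\mu$-almost every $x\notin A$, nobody has a stake.

By Fubini's theorem, the set where $C_{ii}(x)>0$ and $b_i(x_i)=0$ is null. Discard these sets. By Lemma 5(b), the action of a player with a stake is then not an atom.

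Thus, if $x\notin A$ and $i$ has a stake, we have $x\in E_i$ and $b_i(x_i)>0$, and all coordinates of $x_{-i}$ are atoms. There are countably many such $x_{-i}$. For each of them, the corresponding $x_i$ form a $\mu_i$-null set, by (1) and Lemma 5(b). This proves the claim.

*Step 4: a deterministic rule.* Split $A$ into countably many Borel pieces, on each of which $\ell(x)$ is constant and a fixed pair of coordinates are non-atoms. On each piece, apply Lemma 6 with $g^k=u\circ\sigma^k$ and put $\sigma(x)=\sigma^{k(x)}(x)$. Outside $A$, put $\sigma=\sigma^1$. There $u\circ\sigma=q$ almost everywhere, by Step 3. Summing over the pieces gives
$$\int u_i(\sigma(x_i,\cdot))\,d\mu_{-i}=\int q_i(x_i,\cdot)\,d\mu_{-i}\tag{3}$$
for all $x_i$ outside a $\mu_i$-null Borel set $O_i$.

It remains to deter deviations into $O_i$. Whenever $x_i\in O_i$ and $x_j\notin O_j$ for all $j\ne i$, replace $\sigma(x)$ by the first $\sigma^k(x)$ with $u_i(\sigma^k(x))\le q_i(x)$. Such a $k$ exists by (2). These changes preserve (3) for $x_i\notin O_i$, and give the inequality "$\le$" in (3) for $x_i\in O_i$. By Lemma 5(a), player $i$ earns $v_i$ and no action earns more. ∎

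### 4.3 Proof of Theorem 1

Condition 1(d) compares nature's choice with the response to every other scenario. We record these responses in a compact set.

**Definition 3.** A *menu* at $x$ is a compact set $K\subseteq\mathcal J(x)$ whose projection on $W$ equals $\mathcal W(x)$. Let $\mathfrak K$ be the compact space of non-empty compact subsets of $Z$, with the Hausdorff metric.

Under Assumption 2, put $\mathcal K(x)=\{\mathcal J(x)\}$. Under Assumption 3, let $\mathcal K(x)$ be the closure in $\mathfrak K$ of the family $\mathcal K^\circ(x)$ of menus contained in $\mathcal J^\circ(x)$.

**Lemma 7.** In both cases, $\mathcal K:X\rightrightarrows\mathfrak K$ is lsc with non-empty closed values, and every element of $\mathcal K(x)$ is a menu at $x$.

*Proof of Theorem 1.* We apply Theorem 3 to
$$\Gamma=\{(x,K,p):K\in\mathcal K(x),\ p\in\operatorname{Min}f(x,K)\},$$
with $\pi(x,K,p)=x$ and $u(x,K,p)=p$.

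*The space $\Gamma$ is Polish.* The graph of $\mathcal K$ is the intersection of the open sets $\{\operatorname{dist}(K,\mathcal K(x))<1/k\}$. The condition $p\in f(x,K)$ is closed. Minimality fails exactly when, for some $k$, there is $z\in K$ with $f(x,z)\le p$ and $\sum_i(p_i-f_i(x,z))\ge1/k$. For fixed $k$ this condition is closed. Hence $\Gamma$ is a $G_\delta$ subset of $X\times\mathfrak K\times\mathbb R^n$.

*The map $\pi$ is an open surjection.* It is onto by Lemma 7. Let $(x,K,p)\in\Gamma$ and $x^k\to x$. Choose $K^k\in\mathcal K(x^k)$ with $K^k\to K$, and then $\hat p^k\in f(x^k,K^k)$ with $\hat p^k\to p$. Choose $p^k\in\operatorname{Min}f(x^k,K^k)$ with $p^k\le\hat p^k$. Every cluster point of $(p^k)$ belongs to $f(x,K)$ and is at most $p$, so it equals $p$. Thus $(x^k,K^k,p^k)\to(x,K,p)$.

*Condition (1) holds.* Under Assumption 2, $u(\Gamma_x)=\operatorname{Min}f(x,\mathcal J(x))$. Distinct points of this set differ in at least two coordinates, so $E_i=\emptyset$.

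Under Assumption 3, let $x\in E_i$. For each $j\ne i$, the function $u_j$ equals a constant $c_j$ on $\Gamma_x$. Hence $f_j(x,\cdot)\ge c_j$ on every $K\in\mathcal K(x)$. Any point of $\mathcal J^\circ(x)$ can be added to a menu in $\mathcal K^\circ(x)$, so this inequality holds on all of $\operatorname{cl}\mathcal J^\circ(x)$.

Since $i$ has a stake, two outcomes in $\operatorname{cl}\mathcal J^\circ(x)$ attain all the bounds $c_j$ and give $i$ different payoffs. So the requirement in Assumption 3(b) fails at every $x\in E_i$, which gives (1).

*Construction of the policies.* Theorem 3 provides $\sigma(x)=(x,K(x),p(x))$ and a Nash equilibrium $\mu$ for the payoffs $p$. The maps
$$(x,K,p)\mapsto\{z\in K:f(x,z)=p\},\qquad (K,w)\mapsto\{y:(y,w)\in K\}$$
have closed graphs and values in compact spaces. By Lemma 2, they have Borel selections on their domains.

Use the first to choose $(\eta(x),\omega(x))\in K(x)$ with payoff vector $p(x)$, and set $\gamma(x,\omega(x))=\eta(x)$. For every other $w\in\mathcal W(x)$, use the second to choose $\gamma(x,w)$ with $(\gamma(x,w),w)\in K(x)$.

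Conditions 1(a) and (b) hold because $K(x)$ is a menu. Condition (c) holds because $F=p$, and (d) holds because $p(x)\in\operatorname{Min}f(x,K(x))$. Under Assumption 2 we have $K(x)=\mathcal J(x)$, which gives the additional assertion. ∎

### 4.4 Proof of Theorem 2

Put $H_\vartheta=(\nabla_{y_j}\phi_j)_{j=1}^m$. The followers' variational equilibria form the set
$$\mathcal V_\vartheta(x,w)=\{y\in\mathcal Y(x,w):\langle H_\vartheta(x,y,w),y'-y\rangle\le0\ \ \forall y'\in\mathcal Y(x,w)\}.$$
This map has a closed graph, because $\mathcal Y$ and $H_\vartheta$ are continuous. If the followers' payoffs are concave in their own variables, then $\mathcal V_\vartheta\subseteq\mathcal G$.

**Lemma 8.** There is a semialgebraic null set $B\subset\mathcal P_D^m$ such that, for $\vartheta\notin B$, the set $\mathcal V_\vartheta(x,w)$ is finite for every $(x,w)$.

**Lemma 9.** For $\vartheta\notin B$, the map $\mathcal V_\vartheta$ contains an lsc map $\mathcal G^\circ_\vartheta$ with non-empty finite values. Its graph is semialgebraic jointly in $(\vartheta,x,w,y)$.

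Form $\mathcal J^\circ$ from $\mathcal G^\circ_\vartheta$. Call $x$ *tied* for leader $j$ if $f_j(x,\cdot)$ has more than one minimizer on $\operatorname{cl}\mathcal J^\circ(x)$.

**Lemma 10.** Fix $\vartheta\notin B$ and leaders $i\ne j$. For almost every $\theta_j\in\mathcal P_D$, the following holds for every $x_{-i}$: the set of $x_i$ such that $(x_i,x_{-i})$ is tied for $j$ is Lebesgue null.

*Proof of Theorem 2.* Consider the pairs $(\theta,\vartheta)$ for which $\vartheta\in B$, or the conclusion of Lemma 10 fails for some $i\ne j$. By Lemma 4(i) and (iii), they form a semialgebraic set. This set is null by Lemmas 8 and 10 and Fubini's theorem. Hence a nonzero polynomial $\Delta$ vanishes on it.

Suppose that $\Delta(\theta,\vartheta)\ne0$ and that the followers are concave. Lemma 9 and the closed graph of $\mathcal V_\vartheta$ give Assumption 3(a). Lemma 10 gives Assumption 3(b), with $\lambda_i$ the normalized Lebesgue measure on $X_i$. Theorem 1(b) now applies. ∎

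## 5. Illustrative Examples

**Example 1** (Costly control of the uncertainty). Let $X_1=X_2=[0,1]$ and $W=Y=[-2,2]$, with
$$\mathcal W(x)=\{w:|w|\le2-x_1-x_2\},\qquad \mathcal G(x,w)=\{w\},\qquad f_i=y-x_i^2 .$$
The assumptions of [1] hold. Its equilibrium is $x=(0,0)$ and $w=-2$, with payoffs $-2$. Yet either leader could guarantee $-7/4$ by choosing $1/2$. In the SPE, $\omega(x)=-2+x_1+x_2$, both leaders choose $1/2$, and each receives $-5/4$.

**Example 2** (The exceptional set of Theorem 2 can be non-empty). Let $W$ be a singleton, $X_1=[-2,2]$ and $X_2=[-1,1]$. Two followers choose $y_1,y_2\in[0,1]$, with $\phi_1=-x_1y_1$ and $\phi_2=x_2y_2$. Writing $s=y_1y_2$, let
$$f_1=-(x_1-x_2-\tfrac12)^2-s(1-s),\qquad f_2=s(2+4x_2)-x_2 .$$
Every admissible follower policy gives $s=1$ if $x_1<0<x_2$, and $s=0$ if $x_1>0$ or $x_2<0$.

Suppose that an SPE exists, and put $c=\mathbb E x_2+\frac12$. Up to a constant, leader 1 earns $-(x_1-c)^2-\mathbb E[s(1-s)]$ from $x_1$. If $c>0$, she plays $c$. Then $s=0$ and leader 2 plays $-1$, so $c=-\frac12$, a contradiction.

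Hence $c\le0$. Leader 2 therefore uses negative actions with positive probability. These pay $-x_2$, so her equilibrium payoff is $1$ and the only negative action she uses is $-1$. No positive action is optimal for leader 1.

Put $\rho=\mu_1([-2,0))$. The deviation $x_2=1$ pays at least $6\rho-1$, so $\rho\le\frac13$ and $\mu_1(\{0\})\ge\frac23$. Comparing $x_1=0$ with $x_1\downarrow0$ shows that $s(0,x_2)\in\{0,1\}$ for $\mu_2$-almost every $x_2$.

If $0$ were an atom of $\mu_2$, it would therefore pay at least $\frac43$ or at most $\frac23$, instead of $1$. So it is not an atom, and $\mathbb E[s(1-s)]=0$ for every $x_1$. It follows that $\mu_1=\delta_c$, and so $c=0$. Since $\mathbb E x_2=-\frac12$, leader 2 must also use positive actions. These almost surely pay $-x_2$ or $2+3x_2$, neither of which equals $1$. Thus no SPE exists.

**Example 3** (Assumption 3(b) cannot be dropped). Keep the leaders of Example 2, and let the reaction be $s\in\{0,1\}$, with
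$$1\in\mathcal G(x)\iff x_1\le0\le x_2,\qquad 0\in\mathcal G(x)\iff x_1\ge-\tfrac14\ \text{ or }\ x_2\le\tfrac14 .$$
Making the inequalities strict defines a map $\mathcal G^\circ$ that satisfies Assumption 3(a). Only leader 2 cares about the reaction.

In an SPE, leader 1 plays $c$. As before, $c\le0$ and leader 2 earns $1$. An action $x_2\ge0$ pays $-x_2$ or $2+3x_2$, so she plays $-1$, and $c=-\frac12$. The deviation $x_2=1$ then forces $s=1$ and pays $5$. Again no SPE exists.

## 6. Conclusion

We have given conditions under which N-S-N games under DDUs have an exact equilibrium with common anticipations, in which the leaders account for their control of the uncertainty. Under Assumption 1, a continuous reaction map with non-empty compact values suffices. For concave followers and the data of Theorem 2, nonexistence is confined to a proper algebraic set of payoffs.

These results complement the pure-strategy theorem of [1] and do not imply it, since our leaders may mix and share no constraints. The policies obtained are only Borel. Finding classes of games with computable policies remains open.

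## 7. Appendix: Proofs of Lemmas 5–10

*Proof of Lemma 5.* For $\nu\in\prod_iP(X_i\times[0,1])$, with coordinates $(x_i,t_i)$, define
$$a_i^\nu(x_i)=\int\Bigl(\bar u_i+\sum_{j\ne i}t_jC_{ij}\Bigr)d\nu_{-i},\qquad b_i^\nu(x_i)=\int C_{ii}\,d\nu_{-i},\qquad v_i^\nu=\max a_i^\nu .$$
The functions $a_i^\nu$ and $b_i^\nu$ depend continuously on $\nu$ in the uniform norm. They have a common modulus of continuity $\varpi$, which we take to be an increasing homeomorphism of $[0,\infty)$. Put $r(s)=\varpi^{-1}(s/2)$.

For $c\in X_i$ and $\rho>0$, let $\Lambda_i(c,\rho)$ be the probability measure with $\lambda_i$-density proportional to $(\rho-|x_i-c|)_+$. Put $\Lambda_i(c,0)=\delta_c$. Since $\lambda_i$ has full support, $\Lambda_i$ is well defined and continuous on $X_i\times[0,\infty)$.

Let $\Phi_i(\nu)$ consist of the measures $\nu_i'\in P(X_i\times[0,1])$ such that:

1. the first marginal of $\nu_i'$ equals $\int\Lambda_i\bigl(c,r(b_i^\nu(c))\bigr)\,\beta(dc)$ for some $\beta\in P(\arg\max a_i^\nu)$;
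2. $\int|a_i^\nu(x_i)+t_ib_i^\nu(x_i)-v_i^\nu|\,d\nu_i'=0$.

The set $\Phi_i(\nu)$ is convex. The graph of $\Phi_i$ is closed: along a convergent sequence, extract a weak limit of the measures $\beta$ and use the uniform convergence of $a_i^\nu$ and $b_i^\nu$.

To see that $\Phi_i(\nu)\neq\emptyset$, take $c\in\arg\max a_i^\nu$ and put $s=b_i^\nu(c)$. If $s=0$, use $\delta_{(c,0)}$. If $s>0$, then
$$0\le v_i^\nu-a_i^\nu(x_i)\le s/2\le b_i^\nu(x_i)\quad\text{whenever }|x_i-c|\le r(s).$$
Draw $x_i$ from $\Lambda_i(c,r(s))$ and set $t_i=(v_i^\nu-a_i^\nu(x_i))/b_i^\nu(x_i)\in[0,1]$. The resulting law belongs to $\Phi_i(\nu)$.

By Lemma 3, $\prod_i\Phi_i$ has a fixed point $\nu$. Let $\mu_i$ be the first marginal of $\nu_i$, and put $v_i=v_i^\nu$. Then $b_i=b_i^\nu$. Let $\tau_i(x_i)\in[0,1]$ be a Borel version of the conditional mean of $t_i$ given $x_i$.

By property 2, $a_i^\nu+\tau_ib_i=v_i$ holds $\mu_i$-almost everywhere. Reset $\tau_i$ to zero where this equality fails. For every $x_i$, independence gives
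$$\int q_i(x_i,\cdot)\,d\mu_{-i}=a_i^\nu(x_i)+\tau_i(x_i)b_i(x_i),$$
which proves (a).

In property 1, a center $c$ with $b_i(c)=0$ contributes no mass to $\{b_i>0\}$. Every other center contributes an absolutely continuous measure. This proves (b). ∎

*Proof of Lemma 6.* Let the two players be 1 and 2, and assume $\mu(A)>0$. Consider the simplex-valued functions $\alpha\in L^\infty(A,\mu)^\ell$ such that
$$\int_A\psi(x_i)\Bigl(\sum_k\alpha_kg_i^k-q_i\Bigr)d\mu=0$$
for every $i$ and every bounded Borel $\psi$. They form a convex, weak\*-compact set. It is non-empty, because Lemma 2 gives Borel weights representing $q$. Let $\alpha$ be an extreme point. It suffices to show that $\alpha(x)$ is almost everywhere a vertex of the simplex.

Otherwise there are $k\ne k'$, $\varepsilon>0$ and a Borel set $S\subseteq A$ of positive measure on which $\alpha_k,\alpha_{k'}\ge\varepsilon$. Put $g=g^k-g^{k'}$. We construct a bounded function $h$, vanishing outside $S$ and not almost everywhere zero, such that
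$$\int\psi(x_i)\,h\,g_i\,d\mu=0\quad\text{for all }i\text{ and }\psi.\tag{4}$$
Adding a small multiple of $\pm h$ to $\alpha_k$ and subtracting it from $\alpha_{k'}$ then contradicts extremality.

Let $L=n+2$. Draw independently $a_1,\dots,a_L$ from $\mu_1$, then $b_1,\dots,b_L$ from $\mu_2$, and $\xi$ from $\prod_{i\ge3}\mu_i$. Put $x^{st}=(a_s,b_t,\xi)$. Let $\Omega$ be the event that all $L^2$ points $x^{st}$ lie in $S$. Repeated use of Jensen's inequality gives $\Pr(\Omega)\ge\mu(S)^{L^2}>0$.

On $\Omega$, consider the linear equations
$$\sum_tc_{st}g_1(x^{st})=0\ \ \forall s,\qquad \sum_sc_{st}g_2(x^{st})=0\ \ \forall t,\qquad \sum_{s,t}c_{st}g_i(x^{st})=0\ \ \forall i\ge3 .$$
There are $2L+n-2<L^2$ of them. By Lemma 2, we can choose a solution $c$ of Euclidean norm one in a Borel way.

On $\Omega$, the points $a_s$ are not atoms, so they are almost surely distinct. The same holds for the $b_t$. Using a countable base, we find pairwise disjoint open sets $U_1,\dots,U_L$, pairwise disjoint open sets $V_1,\dots,V_L$, and an event $\Omega'\subseteq\Omega$ of positive probability on which $a_s\in U_s$ and $b_t\in V_t$ for all $s,t$. Shrinking $\Omega'$, we may assume that one fixed entry $c_{s_0t_0}$ has a constant strict sign on it.

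Define the signed measure
$$\zeta=\mathbb E\Bigl[1_{\Omega'}\sum_{s,t}c_{st}\,\delta_{x^{st}}\Bigr].$$
Each $x^{st}$ has law $\mu$, so $|\zeta|\le L^2\mu|_S$. Hence $\zeta=h\mu$, with $h$ bounded and zero outside $S$. The linear equations give (4). Finally, $\zeta\neq0$, because it assigns the mass $\mathbb E[1_{\Omega'}c_{s_0t_0}]\neq0$ to $\{x_1\in U_{s_0},\,x_2\in V_{t_0}\}$. ∎

*Proof of Lemma 7.* Under Assumption 2, $\mathcal J$ is continuous with compact values, and hence continuous in the Hausdorff metric. This settles the first case.

Let Assumption 3(a) hold. A limit of members of $\mathcal K^\circ(x)$ lies in $\operatorname{cl}\mathcal J^\circ(x)\subseteq\mathcal J(x)$ and projects onto $\mathcal W(x)$. It is therefore a menu. Taking closures preserves lower semicontinuity, so it remains to show that $\mathcal K^\circ$ is lsc with non-empty values.

For open $U\subseteq Z$, put
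$$\mathcal G_U(x,w)=\{y\in\mathcal G^\circ(x,w):(y,w)\in U\}.$$
This map is lsc, so the set on which it is non-empty is open. Suppose that it is non-empty on $\{x'\}\times\mathcal W(x')$. Apply Lemma 1(ii) to $w\mapsto\operatorname{cl}\mathcal G_U(x',w)$ on $\mathcal W(x')$. The graph of the resulting map is compact, and it gives a member of $\mathcal K^\circ(x')$ contained in $\operatorname{cl}U$. Taking $U=Z$ proves non-emptiness.

Now let $K\in\mathcal K^\circ(x)$, and let $U$ be its open $\varepsilon$-neighborhood. Then $\mathcal G_U$ is non-empty on $\{x\}\times\mathcal W(x)$. Since $\mathcal W$ is usc with compact values, the same holds for all $x'$ near $x$. We obtain $K'\in\mathcal K^\circ(x')$ with $K'\subseteq\operatorname{cl}U$.

The map $\mathcal J^\circ$ is lsc, because $\mathcal W$ and $\mathcal G^\circ$ are. Fix a finite $\varepsilon$-net of $K$. For $x'$ near $x$, add to $K'$ a point of $\mathcal J^\circ(x')$ within $\varepsilon$ of each point of the net. The result belongs to $\mathcal K^\circ(x')$ and is within Hausdorff distance $2\varepsilon$ of $K$. ∎

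In the remaining proofs, $\ell=d+1$ and $Q=\dim\mathcal P_D$. We write $d_y$ for the number of coordinates of $y$, and $\Pi_{x,w}$ for the Euclidean projection onto $\mathcal Y(x,w)$. Recall that
$$y\in\mathcal V_\vartheta(x,w)\iff y=\Pi_{x,w}\bigl(y+H_\vartheta(x,y,w)\bigr).$$

*Proof of Lemma 8.* Let $y^1,\dots,y^\ell$ be distinct. For any vector $e$, the polynomial
$$\langle e,y-y^k\rangle\prod_{l\ne k}\frac{|y-y^l|^2}{|y^k-y^l|^2}$$
has degree at most $2\ell-1\le D$. Its gradient is $e$ at $y^k$ and zero at the other points. Consequently the affine map $\vartheta\mapsto(H_\vartheta(x,y^k,w))_{k\le\ell}$ is onto $\mathbb R^{\ell d_y}$.

Let $T$ be the semialgebraic set of tuples $(\vartheta,x,w,y^1,\dots,y^\ell)$ in which the $y^k$ are distinct points of $\mathcal V_\vartheta(x,w)$. Send such a tuple to $(x,w,s^1,\dots,s^\ell)$, where $s^k=y^k+H_\vartheta(x,y^k,w)$. The image point determines $y^k=\Pi_{x,w}(s^k)$ and $H_\vartheta(x,y^k,w)=s^k-y^k$. Each fiber therefore has dimension at most $mQ-\ell d_y$, and
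$$\dim T\le(d+\ell d_y)+(mQ-\ell d_y)=mQ+d.$$

Let $B$ be the set of $\vartheta$ for which some $\mathcal V_\vartheta(x,w)$ is infinite. It is semialgebraic by Lemma 4(i). An infinite semialgebraic set has positive dimension, so the fiber of $T$ over each $\vartheta\in B$ has dimension at least $\ell$. Thus $\dim B\le mQ+d-\ell<mQ$. ∎

*Proof of Lemma 9.* We use the normal map and the Brouwer degree; see [21, Ch. 1–2]. For $s\in\mathbb R^{d_y}$, put
$$\Psi_{x,w}(s)=s-\Pi_{x,w}(s)-H_\vartheta\bigl(x,\Pi_{x,w}(s),w\bigr).$$
This map is continuous and semialgebraic in all its arguments. The projection $\Pi_{x,w}$ maps its zeros bijectively onto $\mathcal V_\vartheta(x,w)$, so there are finitely many zeros. Let $\mathcal G_\vartheta^\circ(x,w)$ consist of the projections of the zeros with odd local degree.

Since $\Psi_{x,w}(s)-s$ is bounded, the local degrees sum to $1$. Hence $\mathcal G_\vartheta^\circ(x,w)\ne\emptyset$.

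Take a zero of odd degree and an arbitrarily small closed ball around it that contains no other zero. For $(x',w')$ near $(x,w)$, the map $\Psi_{x',w'}$ has the same degree on this ball. One of its finitely many zeros in the ball therefore has odd degree. Since $\Pi$ is jointly continuous, $\mathcal G_\vartheta^\circ$ is lsc.

It remains to express oddness by a first-order formula. By Lemma 4 and Sard's theorem, for all $e$ outside a nowhere dense set, $\Psi_{x,w}$ is a local $C^1$ diffeomorphism at every preimage of $e$. For such $e$ close enough to zero, the number of preimages in an isolating ball is congruent to the local degree modulo 2.

Thus a zero $s$ has odd degree exactly when the following holds. For every sufficiently small $\varepsilon>0$, the points $e$ with a finite odd number of preimages in the $\varepsilon$-ball around $s$ are dense in some neighborhood of $0$. These finite cardinalities are uniformly bounded by Lemma 4(i), so the statement is first-order in $(\vartheta,x,w,s)$. ∎

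*Proof of Lemma 10.* Fix distinct points $x^1,\dots,x^\ell\in X$. Choose polynomials $e_k(x)$ of degree at most $\ell-1$ with $e_k(x^l)=\delta_{kl}$. The polynomials $\sum_ke_k(x)\langle\xi_k,z\rangle$ form a subspace of $\mathcal P_D$. Adding one of them to $\theta_j$ changes $f_j(x^k,\cdot)$ by $\langle\xi_k,\cdot\rangle$.

The function
$$\xi\mapsto\min_{z\in\operatorname{cl}\mathcal J^\circ(x^k)}\bigl(f_j(x^k,z)+\langle\xi,z\rangle\bigr)$$
is finite and concave, so it is differentiable almost everywhere. Every minimizer is a supergradient, so the minimizer is unique at each point of differentiability. The vectors $\xi_k$ that make $x^k$ tied therefore form a semialgebraic set of codimension at least one.

The vectors $\xi_1,\dots,\xi_\ell$ vary independently, and the argument applies on every coset of the subspace. Hence the $\theta_j$ for which all $\ell$ points are tied form a set of dimension at most $Q-\ell$.

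Let $T'$ be the semialgebraic set of tuples $(\theta_j,x_{-i},x_i^1,\dots,x_i^\ell)$ in which the $x_i^k$ are distinct and every $(x_i^k,x_{-i})$ is tied. Then
$$\dim T'\le d+\ell d_i+Q-\ell=Q+\ell d_i-1 .$$
If the conclusion of the lemma fails for $\theta_j$, the fiber of $T'$ over $\theta_j$ has dimension at least $\ell d_i$. Such $\theta_j$ form a semialgebraic set of dimension at most $Q-1$. ∎
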